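# Reversing the Deck: Alternating Group Equivariant Layers Beyond Permutation Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The $A_n$–equivariant linear maps between tensor powers of $\mathbb R^n$ are known to have a basis built from set partitions and jellyfish. We extend this theorem to the alternating subgroup of every finite reflection group, and to layers that are tensor products of any number of descent representations, together with one factor that may be any representation at all. These layers are usually not permutation representations, so their weight matrices cannot be found by listing orbits. We give a product formula for a basis, indexed by factorisations in the reflection group. We also obtain free generators for the polynomial $A_n$–equivariant maps on point clouds of any dimension.

## 1. Introduction

The learnable part of a group equivariant neural network is a sequence of equivariant linear maps, and to implement such a network one needs a basis for each space of these maps. Building on work of Comes (2020), Pearce-Crump (2023) found a basis of
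$$\operatorname{Hom}_{A_n}\big((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l}\big).$$
It has one element for each set partition of $l+k$ points into at most $n-2$ blocks, and two elements, told apart by a *jellyfish*, for each partition into $n-1$ or $n$ blocks.

That result depends on the group permuting the coordinates of the layers, so that each orbit of coordinates gives a basis element. Many natural layers have no such coordinates. Examples are signals of mean zero, divergence-free flows on a complete graph, and divergence-free flows on an icosahedron. Restricting orbit sums to these layers gives only a spanning set, with relations that have to be found by elimination.

In this paper we write down a basis for such layers directly. We replace set partitions by sequences of shuffles of a deck of cards. Sequences that restore the deck give the $S_n$–equivariant maps, and sequences that reverse it play the part of the jellyfish. To turn a sequence into a matrix, we extend the group action on the whole tensor product to an action of a graded Hecke algebra, whose eigenvectors have a product formula.

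Our contributions, which begin in Section 6, are the following.

1. We find an explicit basis for the linear maps that are equivariant to the alternating subgroup of any finite reflection group, when the layers are tensor products of descent representations (Theorem 6.9). The layers treated by Pearce-Crump (2023) are the case in which the reflection group is $S_n$ and every factor is $\mathbb R^n$.
2. The same theorem allows one further tensor factor that is an arbitrary representation. It places no restriction on the size of the group relative to the number of factors.
3. We give a unique expansion for every polynomial $A_n$–equivariant map from $n$ points in $\mathbb R^d$ to any representation of $S_n$ (Theorem 7.1).

The dimensions of these spaces follow from work of Solomon (1976) and Gessel (1984). The new part is the basis.

## 2. Preliminaries

All vector spaces are real, and all representations are finite-dimensional unless they are spaces of polynomials. We write $[n]=\{1,\dots,n\}$, and $X^G$ for the vectors of $X$ that are fixed by $G$.

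Let $W$ be a finite reflection group, with a nonempty set $S$ of simple reflections and length function $\ell$. It acts on a Euclidean space $V$ that has the simple roots $\alpha_s$ as a basis. We scale every root to have squared length $2$, so that
$$s\xi=\xi-\langle\xi,\alpha_s\rangle\alpha_s .$$
The *alternating subgroup* $W^+$ is the kernel of $\operatorname{sgn}(w)=(-1)^{\ell(w)}$. The *descent set* of $w$ is
$$\operatorname{Des}(w)=\{s\in S:\ell(ws)<\ell(w)\}.$$

For $J\subseteq S$, let $W_J$ be the subgroup generated by $J$ and let $\omega_J$ be its longest element. Put $\omega=\omega_S$, and define
$$E_J^+=\sum_{g\in W_J}g,\qquad E_J^-=\sum_{g\in W_J}\operatorname{sgn}(g)\,g$$
in the group algebra $\mathbb RW$. We use the following standard facts (Humphreys, 1990, Chapter 1).

- Each coset $wW_J$ has a unique shortest element $d$, characterised by $\operatorname{Des}(d)\cap J=\emptyset$. It satisfies $\ell(dg)=\ell(d)+\ell(g)$ for $g\in W_J$. If $\ell(sd)<\ell(d)$, then $sd$ is also shortest in its coset.
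- The longest element of that coset is $d\omega_J$, characterised by having $J$ inside its descent set. Also $\omega_J^2=1$ and $\operatorname{Des}(\omega_J)=J$.
- We have $\ell(sw)<\ell(w)$ if and only if $w^{-1}\alpha_s$ is a negative root. The map $-\omega$ permutes the simple roots.

Let $\rho\in V$ satisfy $\langle\rho,\alpha_s\rangle=1$ for all $s\in S$. The vectors $w\rho$ are distinct, and $\omega\rho=-\rho$. If $\beta$ is a positive root, then $\langle\rho,\beta\rangle$ is the sum of its coefficients in the simple roots. All roots have the same length, so the triangle inequality gives
$$\langle\rho,\beta\rangle\ge1,\quad\text{with equality only if }\beta\text{ is simple}.\tag{1}$$

Our main example is $W=S_n$ with $n\ge2$. Here $s_i=(i\ \ i+1)$, $\alpha_{s_i}=e_i-e_{i+1}$ and $W^+=A_n$, and $\omega$ reverses $[n]$. In this case
$$\langle z\rho,\alpha_{s_i}\rangle=z^{-1}(i+1)-z^{-1}(i).$$

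## 3. Descent Representations of $W$ and $W^+$

For $I\subseteq S$, let $\mathbb R[W/W_I]$ have the cosets $[wW_I]$ as its standard orthonormal basis. For $I\subseteq I'$, the *pooling map*
$$p_{I,I'}:\mathbb R[W/W_I]\to\mathbb R[W/W_{I'}],\qquad [wW_I]\mapsto[wW_{I'}]$$
is $W$–equivariant.

**Definition 3.1.** For disjoint $I,K\subseteq S$, the *descent representation* $R(I,K)$ is
$$R(I,K)=\bigcap_{s\in K}\ker p_{I,I\cup\{s\}}\ \subseteq\ \mathbb R[W/W_I].$$
We attach to it the set and the vector
$$\mathcal D(I,K)=\{w\in W:K\subseteq\operatorname{Des}(w)\subseteq S\setminus I\},\qquad c(I,K)=E_K^-[W_I].$$

These representations go back to Solomon (1968). For $S_n$ they include the following.

| $I$ | $K$ | $R(I,K)$ |
|---|---|---|
| $S\setminus\{s_1\}$ | $\emptyset$ | $\mathbb R^n$ |
| $S\setminus\{s_j\}$ | $\emptyset$ | signals on the $j$-subsets of $[n]$ |
| $S\setminus\{s_j\}$ | $\{s_j\}$ | such signals with mean zero |
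| $\{s_{j+1},\dots,s_{n-1}\}$ | $\{s_1,\dots,s_{j-1}\}$ | antisymmetric tensors of order $j$ |
| $\{s_{j+1},\dots,s_{n-1}\}$ | $\{s_1,\dots,s_j\}$ | the irreducible representation $(n-j,1^j)$ |
| $\emptyset$ | $\emptyset$ | the regular representation |

When $W$ is the symmetry group of the icosahedron, $W^+\cong A_5$ is its rotation group. The descent representations then include the signals on vertices, on edges and on faces, the flows along edges, and the divergence-free flows.

**Lemma 3.2.** We have $c(I,K)\in R(I,K)$ and $\dim R(I,K)\le|\mathcal D(I,K)|$.

*Proof.* For $s\in K$, the terms of $c(I,K)$ indexed by $g$ and $gs$ cancel under $p_{I,I\cup\{s\}}$.

Let $f\in R(I,K)$ be nonzero. Among the shortest elements of the cosets in its support, choose $d$ of greatest length. Suppose that some $s\in K$ is not a descent of $d$. Then $d$ is shortest in $dW_{I\cup\{s\}}$, so $f$ vanishes on every other $W_I$-coset inside $dW_{I\cup\{s\}}$. This contradicts $p_{I,I\cup\{s\}}f=0$. Hence $d\in\mathcal D(I,K)$, and restriction to the cosets of elements of $\mathcal D(I,K)$ is injective on $R(I,K)$. ∎

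Our arbitrary tensor factor will be described by a basis of the following kind.

**Definition 3.3.** A basis $\mathcal U$ of a representation $U$ of $W$ is *adapted* if, for every $s\in S$, the subspace fixed by $s$ is spanned by a subset of $\mathcal U$. For $u\in\mathcal U$, put $J(u)=\{s\in S:su=u\}$.

Intersecting these subspaces shows that, for every $J\subseteq S$,
$$\{u\in\mathcal U:J(u)\supseteq J\}\ \text{ is a basis of }U^{W_J}.\tag{2}$$
For example, the vectors $e_1+\dots+e_j$ form an adapted basis of $\mathbb R^n$, and the basis dual to the simple roots is an adapted basis of $V$. For the irreducible representations of $S_n$, one can take the cell bases of Kazhdan & Lusztig (1979), twisted by the sign character. Lemma 6.8 constructs an adapted basis for any $U$.

## 4. Group Equivariant Neural Networks

An equivariant network alternates learnable equivariant linear maps with fixed equivariant nonlinear maps. We study the linear maps.

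Fix descent representations $R_i=R(I_i,K_i)$ for $1\le i\le r$, where $r=l+k$, and any representation $U$ of $W$. We seek a basis of
$$\operatorname{Hom}_{W^+}\big(R_{l+1}\otimes\dots\otimes R_{l+k},\ U\otimes R_1\otimes\dots\otimes R_l\big).\tag{3}$$
The standard inner products are invariant, so flattening a matrix identifies (3) with
$$(U\otimes R_1\otimes\dots\otimes R_r)^{W^+}.\tag{4}$$
To recover a weight matrix from a tensor in (4), use its last $k$ coset indices as the column index. An arbitrary factor in the input layer is handled by taking $U$ to be its dual.

For any representation $Z$ of $W$, the group $W/W^+$ of order two acts on $Z^{W^+}$. Its two eigenspaces give
$$Z^{W^+}=Z^W\oplus Z^{\operatorname{sgn}},\tag{5}$$
where $Z^{\operatorname{sgn}}$ consists of the vectors on which $W$ acts by the sign character.

## 5. Symmetric Group

We first restate the known result for tensor powers in a form that can be generalised. For $R(I,K)=\mathbb R^n$, the set $\mathcal D(I,K)$ consists of the cycles $\gamma_j=s_{j-1}\cdots s_1$, for $j\in[n]$. View a permutation $g$ as the deck $g(1),\dots,g(n)$. Multiplying on the right by $\gamma_j$ moves the $j$th card to the top.

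**Proposition 5.1.** The sequences of $r$ such cycles with product $1$ correspond bijectively to the set partitions of $[r]$ with at most $n$ blocks. Those with product $\omega$ correspond bijectively to the set partitions with $n-1$ or $n$ blocks.

*Proof.* Recording the card that is moved at each step identifies the sequences with the words in $[n]^r$. A word is a set partition of $[r]$ whose blocks carry distinct labels from $[n]$.

The final deck lists the moved cards, most recent first, followed by the unmoved cards in increasing order. For each set partition with at most $n$ blocks, exactly one labelling makes this deck increasing. The deck can be decreasing only if at most one card is unmoved, and in that case exactly one labelling makes it so. ∎

The first statement appears in Britnell & Wildon (2017). Together, the two statements show that the basis of Pearce-Crump (2023) can be indexed by factorisations of $1$ and of $\omega$. For other layers, attaching an orbit sum to each factorisation can give linearly dependent tensors, as Appendix A shows. We therefore need a different construction.

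## 6. Alternating Groups

### 6.1. Yang–Baxter Elements

Let $\mathcal A$ be the symmetric algebra of $V$, and write $y_\xi$ for the generator corresponding to $\xi\in V$. The *graded Hecke algebra* $\mathbb H$ is generated by $\mathbb RW$ and $\mathcal A$, subject to
$$y_\xi\,s=s\,y_{s\xi}+\langle\xi,\alpha_s\rangle\qquad(s\in S,\ \xi\in V).\tag{6}$$
We use one theorem about it: multiplication $\mathbb RW\otimes\mathcal A\to\mathbb H$ is a linear isomorphism (Drinfeld, 1986; Lusztig, 1989; see Kriloff & Ram, 2002, for arbitrary finite reflection groups).

Applying (6) along a reduced word shows that, for $w\in W_J$,
$$y_\xi\,w-w\,y_{w^{-1}\xi}\in\operatorname{span}\{g\in W_J:\ell(g)<\ell(w)\}.\tag{7}$$
In particular, $\mathbb H_J=\mathbb RW_J\cdot\mathcal A$ is a subalgebra.

For an $\mathbb H$-module $X$ and $z\in W$, define the *weight space*
$$X[z]=\{x\in X:y_\xi x=\langle\xi,z\rho\rangle x\text{ for all }\xi\in V\}.$$
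We call $X$ *admissible* if it is finite-dimensional and $X=\bigoplus_{z\in W}X[z]$. Submodules, quotients and finite direct sums of admissible modules are admissible. The functor $X\mapsto X[z]$ is exact on admissible modules.

By (6), the trivial representation of $W$ becomes an admissible module $\mathbf 1=\mathbf 1[1]$ when $y_\xi$ acts by $\langle\xi,\rho\rangle$.

The assignments $s\mapsto-s$ and $y_\xi\mapsto-y_\xi$ define an automorphism of $\mathbb H$. Twisting $X$ by it gives a module $X^\dagger$, which is $X\otimes\operatorname{sgn}$ as a representation of $W$. Since $\omega\rho=-\rho$,
$$X^\dagger[z]=X[z\omega].\tag{8}$$

**Definition 6.1.** Fix a reduced word $w=t_p\cdots t_1$ for each $w\in W$. For $z\in W$, the *Yang–Baxter element* $Y_w(z)\in\mathbb RW$ is
$$Y_w(z)=\Big(t_p-\frac1{h_p}\Big)\cdots\Big(t_1-\frac1{h_1}\Big),\qquad h_j=\langle t_{j-1}\cdots t_1z\rho,\ \alpha_{t_j}\rangle .$$

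Each $h_j$ is nonzero by (1). Expanding the product gives $w$ plus a combination of shorter elements.

**Lemma 6.2.** For every $\mathbb H$-module $X$, we have $Y_w(z)X[z]\subseteq X[wz]$.

*Proof.* It suffices to treat $w=s$. Put $\mu=z\rho$ and $h=\langle\mu,\alpha_s\rangle$, so that $s\mu=\mu-h\alpha_s$. For $x\in X[z]$, relation (6) gives
$$y_\xi(s-h^{-1})x=\langle\xi,s\mu\rangle sx+\langle\xi,\alpha_s\rangle x-h^{-1}\langle\xi,\mu\rangle x=\langle\xi,s\mu\rangle(s-h^{-1})x.\qquad∎$$

### 6.2. Tensoring with a Descent Representation

Let $X$ be an $\mathbb H$-module. The shortest coset representatives form a basis of $\mathbb H$ as a right $\mathbb H_I$-module. Hence there is an isomorphism of representations of $W$,
$$\mathbb H\otimes_{\mathbb H_I}X\ \cong\ \mathbb R[W/W_I]\otimes X,\qquad w\otimes x\mapsto[wW_I]\otimes wx,\tag{9}$$
where $W$ acts diagonally on the right-hand side. We use (9) to make that side an $\mathbb H$-module.

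For $I\subseteq I'$, the natural surjection $\mathbb H\otimes_{\mathbb H_I}X\to\mathbb H\otimes_{\mathbb H_{I'}}X$ corresponds to $p_{I,I'}\otimes\mathrm{id}$. This map is therefore $\mathbb H$-linear. It follows that $R(I,K)\otimes X$ is an $\mathbb H$-submodule of $\mathbb R[W/W_I]\otimes X$.

We now find its weight vectors.

**Lemma 6.3.** If $x\in X[z]$, then $\omega_K\big(c(I,K)\otimes x\big)$ lies in $(R(I,K)\otimes X)[\omega_Kz]$.

*Proof.* Up to sign, this vector is $c(I,K)\otimes\omega_Kx$. It lies in $R(I,K)\otimes X$ by Lemma 3.2. It is the image of $q=E_K^-\otimes\omega_Kx$ under $p_{\emptyset,I}\otimes\mathrm{id}$, so it suffices to find the weight of $q$.

Consider
$$N=\bigoplus_{g\in W_K}g\otimes X\ \subseteq\ \mathbb H\otimes_{\mathcal A}X,$$
and let $\pi:N\to X$ take the component indexed by $g=\omega_K$. By (7), the space $N$ is stable under $\mathcal A$, and
$$\pi(y_\xi\nu)=y_{\omega_K\xi}\,\pi(\nu)\qquad(\nu\in N).$$

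Under (9), the space $N$ becomes $\mathbb RW_K\otimes X$. Its intersection with the kernels of the maps $p_{\emptyset,\{s\}}\otimes\mathrm{id}$, for $s\in K$, is $E_K^-\otimes X$. Hence $E_K^-\otimes X$ is also stable under $\mathcal A$.

On this subspace, $\pi(E_K^-\otimes x')=\operatorname{sgn}(\omega_K)\,\omega_Kx'$. Thus $\pi$ is injective there, and $\pi(q)=\pm x$. The vector $y_\xi q-\langle\omega_K\xi,z\rho\rangle q$ lies in $E_K^-\otimes X$ and is killed by $\pi$, so it is zero. ∎

**Proposition 6.4.** Let $X$ be admissible, and choose a basis of each $X[z]$. For $w\in\mathcal D(I,K)$ and each chosen vector $x\in X[z]$, put
$$T_w(x)=Y_{w\omega_K}(\omega_Kz)\,\omega_K\big(c(I,K)\otimes x\big).$$
Then $T_w(x)\in(R(I,K)\otimes X)[wz]$, and these vectors form a basis of $R(I,K)\otimes X$. In particular, this module is admissible.

*Proof.* The weight is given by Lemmas 6.2 and 6.3.

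Since $K\subseteq\operatorname{Des}(w)$, we have $\ell(w)=\ell(w\omega_K)+\ell(\omega_K)$. Each term in the expansion of $T_w(x)$ is a multiple of
$$[d\,gW_I]\otimes d\,\omega_Kx,$$
where $g\in W_K$, and $d$ either equals $w\omega_K$ or is shorter than it. We have $\ell(dg)<\ell(w)$ unless $d=w\omega_K$ and $g=\omega_K$. Therefore
$$T_w(x)=[wW_I]\otimes wx+(\text{terms on cosets that contain an element shorter than }w).$$
Each $w\in\mathcal D(I,K)$ is shortest in $wW_I$, so the vectors $T_w(x)$ are linearly independent by triangularity. There are $|\mathcal D(I,K)|\dim X$ of them, so they span by Lemma 3.2. ∎

We apply this proposition to the factors $R_r,\dots,R_1$ in turn, starting from $X=\mathbf 1$. Write $\mathcal D_i=\mathcal D(I_i,K_i)$, $c_i=c(I_i,K_i)$ and $\kappa_i=\omega_{K_i}$. For $\mathbf w=(w_1,\dots,w_r)\in\mathcal D_1\times\dots\times\mathcal D_r$, define
$$v_{r+1}=1,\qquad v_i=Y_{w_i\kappa_i}(\kappa_iw_{i+1}\cdots w_r)\,\kappa_i\,(c_i\otimes v_{i+1}),\qquad v(\mathbf w)=v_1.\tag{10}$$
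This formula uses only the diagonal action of $W$. We have shown the following.

**Theorem 6.5.** The diagonal action of $W$ on $X=R_1\otimes\dots\otimes R_r$ extends to an admissible $\mathbb H$-module in which $\{v(\mathbf w):w_1\cdots w_r=z\}$ is a basis of $X[z]$, for every $z\in W$.

### 6.3. From Weights to Invariants

To pass from weight spaces to invariants, we need the simple admissible modules. Their description is the graded form of a result of Rodier (1981), and we include a proof.

For $z\in W$, let $P(z)=\mathbb H\otimes_{\mathcal A}\mathbb R$, where $y_\xi$ acts on $\mathbb R$ by $\langle\xi,z\rho\rangle$. As a representation of $W$, this is $\mathbb RW$. The elements $Y_w(z)$ form a basis of it. By Lemma 6.2, $P(z)$ is therefore admissible, and all of its weight spaces are one-dimensional.

Put $M=P(\omega)=\mathbb H\otimes_{\mathcal A}\mathbf 1^\dagger$. Apply Lemma 6.3 with $X=\mathbf 1^\dagger$, $I=\emptyset$ and $K=J$. Under (9), the resulting vector is $\pm E_J^+$, and so
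$$M[\omega_J\omega]=\mathbb RE_J^+.\tag{11}$$
It follows that $M_J=\mathbb RW\,E_J^+$ is an $\mathbb H$-submodule of $M$. It has the basis $Y_d(\omega_J\omega)E_J^+$, where $d$ runs over the shortest representatives of $W/W_J$. Hence
$$M_J=\bigoplus_{\operatorname{Des}(w)\supseteq J}M[w\omega].\tag{12}$$
Define
$$N_J=\sum_{J'\supsetneq J}M_{J'},\qquad L_J=M_J/N_J.$$
By (12), the space $L_J[w\omega]$ is one-dimensional if $\operatorname{Des}(w)=J$, and is zero otherwise.

**Lemma 6.6.** Each $L_J$ is simple, and every simple admissible module is isomorphic to some $L_J$.

*Proof.* Let $L'$ be a nonzero submodule of $L_J$, and choose $w$ of least length with $L'[w\omega]\ne0$. Then $\operatorname{Des}(w)=J$, so $w=d\omega_J$ with $d$ shortest in its coset.

Suppose that $d\ne1$, and choose $s\in S$ with $\ell(sd)<\ell(d)$. Then $\ell(sw)<\ell(w)$ and $J\subseteq\operatorname{Des}(sw)$. The root $\beta=-w^{-1}\alpha_s$ is positive. If it were a simple root $\alpha_t$, then $sw=wt$. This would put $t$ in $\operatorname{Des}(w)=J$ but not in $\operatorname{Des}(sw)$, which is impossible. By (1),
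$$h=\langle w\omega\rho,\alpha_s\rangle=\langle\rho,\beta\rangle>1.$$
Thus $s-h^{-1}$ is invertible in $\mathbb RW$. Lemma 6.2 gives $L'[sw\omega]\ne0$, contrary to the choice of $w$.

Therefore $w=\omega_J$. By (11), $L'$ contains the image of the generator $E_J^+$, so $L'=L_J$.

Now let $X$ be simple and admissible, with $X[z]\ne0$. Some $L_J$ also has $L_J[z]\ne0$, so both modules are quotients of $P(z)$. The line $P(z)[z]$ generates $P(z)$, so every proper submodule lies in the sum of the other weight spaces. Hence $P(z)$ has a unique maximal submodule, and $X\cong L_J$. ∎

The next theorem is the central step.

**Theorem 6.7.** Let $U$ have an adapted basis $\mathcal U$, and let $X$ be admissible. Then
$$\Theta_X:\bigoplus_{u\in\mathcal U}X[\omega_{J(u)}\omega]\longrightarrow(U\otimes X)^W,\qquad (x_u)\longmapsto\sum_{u\in\mathcal U}E_S^+(u\otimes x_u)$$
is an isomorphism.

*Proof.* Both sides are exact functors of $X$, and $\Theta$ commutes with module homomorphisms. By the five lemma and induction on the length of $X$, it suffices to treat simple modules. By Lemma 6.6, these are the $L_J$.

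First take $X=M_J$. By (11) and (12), the summand indexed by $u$ is $\mathbb RE^+_{J(u)}$ if $J(u)\supseteq J$, and is zero otherwise.

Every invariant of $U\otimes\mathbb RW$ has the form $\sum_g gu'\otimes g$ for a unique $u'\in U$. It lies in $U\otimes M_J$ exactly when $u'\in U^{W_J}$. Taking the coefficient of $1\in W$ thus gives an isomorphism
$$(U\otimes M_J)^W\cong U^{W_J}.\tag{13}$$
It sends $E_S^+(u\otimes E^+_{J(u)})$ to $|W_{J(u)}|\,u$. By (2), the map $\Theta_{M_J}$ is an isomorphism.

Next, $\Theta_{N_J}$ is injective because $N_J$ is a submodule of $M_J$. It is surjective because $N_J$ is a quotient of $\bigoplus_{J'\supsetneq J}M_{J'}$. The exact sequence $0\to N_J\to M_J\to L_J\to0$ now shows that $\Theta_{L_J}$ is an isomorphism. ∎

The hypothesis on $U$ can always be met.

**Lemma 6.8.** Let $U$ be any representation of $W$. For each $J\subseteq S$, choose a basis $\mathcal U_J$ of a complement of $\sum_{J'\supsetneq J}U^{W_{J'}}$ in $U^{W_J}$. Together, the sets $\mathcal U_J$ form an adapted basis of $U$.

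*Proof.* By downward induction on $J$, the sets $\mathcal U_{J'}$ with $J'\supseteq J$ span $U^{W_J}$. It remains to show that there are $\dim U$ vectors in total.

The isomorphisms (13) hold for every $U$ and respect inclusions, so $|\mathcal U_J|=\dim(U\otimes L_J)^W$. Comparing weights shows that each $L_J$ occurs exactly once as a composition factor of $M$. Hence
$$\sum_J|\mathcal U_J|=\dim(U\otimes M)^W=\dim U.\qquad∎$$

### 6.4. The Jellyfish Return

For $u\in\mathcal U$ and $\mathbf w\in\mathcal D_1\times\dots\times\mathcal D_r$, define
$$B^+_{u,\mathbf w}=\sum_{g\in W}g\big(u\otimes v(\mathbf w)\big),\qquad B^-_{u,\mathbf w}=\sum_{g\in W}\operatorname{sgn}(g)\,g\big(u\otimes v(\mathbf w)\big),$$
where $v(\mathbf w)$ is given by (10). We can now state our main result.

**Theorem 6.9.** Let $W$ be any nontrivial finite reflection group, let $R_1,\dots,R_r$ be descent representations with $r=l+k$, and let $U$ be any representation of $W$, with an adapted basis $\mathcal U$. Then the two families
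$$\big\{B^+_{u,\mathbf w}:u\in\mathcal U,\ w_i\in\mathcal D_i,\ w_1\cdots w_r=\omega_{J(u)}\,\omega\big\},$$
$$\big\{B^-_{u,\mathbf w}:u\in\mathcal U,\ w_i\in\mathcal D_i,\ w_1\cdots w_r=\omega_{J(u)}\big\}$$
together form a basis of
$$\operatorname{Hom}_{W^+}\big(R_{l+1}\otimes\dots\otimes R_{l+k},\ U\otimes R_1\otimes\dots\otimes R_l\big).$$
The first family is a basis of the $W$–equivariant maps.

When $U$ is trivial, the two families are indexed by the factorisations of $1$ and of $\omega$ respectively, and the dimension is
$$\#\big\{\mathbf w\in\mathcal D_1\times\dots\times\mathcal D_r:\ w_1\cdots w_r\in\{1,\omega\}\big\}.$$

*Proof.* Let $X=R_1\otimes\dots\otimes R_r$. By Theorems 6.5 and 6.7, the first family is a basis of $(U\otimes X)^W$.

Now apply Theorem 6.7 to $X^\dagger$. We have $(U\otimes X^\dagger)^W=(U\otimes X)^{\operatorname{sgn}}$, and $E_S^+$ acts on $U\otimes X^\dagger$ as $E_S^-$ acts on $U\otimes X$. By (8),
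$$X^\dagger[\omega_{J(u)}\omega]=X[\omega_{J(u)}].$$
Hence the second family is a basis of $(U\otimes X)^{\operatorname{sgn}}$. The result follows from (4) and (5). When $U$ is trivial, its one basis vector has $J(u)=S$. ∎

**Remark 6.10.** Take $W=S_n$, let $U$ be trivial, and let every $R_i$ be $\mathbb R^n$. By Proposition 5.1, the basis has one element for each set partition with at most $n-2$ blocks and two for each with $n-1$ or $n$ blocks. This recovers the indexing and the dimension formula of Pearce-Crump (2023), with different basis matrices.

**Remark 6.11.** The sums over $W$ also factorise. By (11), the elements $E_S^+$ and $Y_\omega(\omega)$ span the same weight space of $M$. Both contain $\omega$ with coefficient one, so they are equal. Applying $s\mapsto-s$ gives $E_S^-=\pm Y_\omega(1)$. For $S_n$, each sum over $n!$ permutations is therefore a product of $\binom n2$ two-term factors.

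Algorithm 1 collects the steps. Once $\mathcal U$ is given, no linear system has to be solved.

> **Algorithm 1.** The weight matrix of a $W^+$–equivariant layer of the form (3).
>
> **Input:** the pairs $(I_i,K_i)$ and an adapted basis $\mathcal U$.
>
> 1. Set $B=0$.
> 2. For each $u\in\mathcal U$ and each $\mathbf w\in\mathcal D_1\times\dots\times\mathcal D_r$:
>    - if $w_1\cdots w_r=\omega_{J(u)}\omega$, compute $v(\mathbf w)$ from (10) and add $\lambda^+_{u,\mathbf w}B^+_{u,\mathbf w}$ to $B$;
>    - if $w_1\cdots w_r=\omega_{J(u)}$, compute $v(\mathbf w)$ from (10) and add $\lambda^-_{u,\mathbf w}B^-_{u,\mathbf w}$ to $B$.
> 3. Return $B$, with its last $k$ indices as columns. The scalars $\lambda^\pm_{u,\mathbf w}$ are the learnable parameters.

## 7. Adding Features, Biases and Polynomial Terms

### 7.1. Features and Biases

Suppose that the input has $a$ feature channels and the output has $b$. The group acts trivially on the channels, so tensoring each basis element with each $b\times a$ matrix unit gives a basis.

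A bias is a $W^+$–fixed vector of the output layer. The case $k=0$ of Theorem 6.9 gives a basis for these vectors.

### 7.2. Polynomial Terms

Let $W=S_n$, let $\mathcal P=\mathbb R[x_1,\dots,x_n]$, and let $\Lambda\subseteq\mathcal P$ be the ring of symmetric polynomials. For $d\ge1$, the polynomial $A_n$–equivariant maps from $n$ points in $\mathbb R^d$ to $U$ form the space $(U\otimes\mathcal P^{\otimes d})^{A_n}$. This is a module over $\Lambda^{\otimes d}$, the ring generated by the power sums of each of the $d$ coordinates.

For $D\subseteq S$, put $R_D=R(S\setminus D,D)$ and $m_D=\prod_{s_i\in D}x_1\cdots x_i$. The stabiliser of $m_D$ is $W_{S\setminus D}$. The rule $[gW_{S\setminus D}]\mapsto gm_D$ therefore defines an equivariant map
$$\iota:\mathcal R=\bigoplus_{D\subseteq S}R_D\longrightarrow\mathcal P .$$
For any $\mathbf w\in S_n^d$, form $B^\pm_{u,\mathbf w}$ using the factors $R_{\operatorname{Des}(w_1)},\dots,R_{\operatorname{Des}(w_d)}$, and put
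$$F^\pm_{u,\mathbf w}=(\mathrm{id}\otimes\iota^{\otimes d})B^\pm_{u,\mathbf w}.$$

**Theorem 7.1.** The maps $F^+_{u,\mathbf w}$ with $w_1\cdots w_d=\omega_{J(u)}\omega$, together with the maps $F^-_{u,\mathbf w}$ with $w_1\cdots w_d=\omega_{J(u)}$, form a free basis of $(U\otimes\mathcal P^{\otimes d})^{A_n}$ over $\Lambda^{\otimes d}$.

*Proof.* We first show that the map $\Lambda\otimes\mathcal R\to\mathcal P$ induced by $\iota$ is an isomorphism. This is the straightening argument of Garsia & Stanton (1984).

Call the adjoint of a pooling map a *lift*. It sends a coset to the sum of the smaller cosets that it contains. By definition, $R_D$ is the orthogonal complement of the lifts of the spaces $\mathbb R[W/W_{(S\setminus D)\cup\{s\}}]$, for $s\in D$. By induction on $D$, the lifts of the $R_C$ with $C\subseteq D$ span $\mathbb R[W/W_{S\setminus D}]$.

Let $a_1\ge\dots\ge a_n\ge0$ be integers, and put $D=\{s_i:a_i>a_{i+1}\}$. Identify the span of the orbit of $x^a$ with $\mathbb R[W/W_{S\setminus D}]$. For $C\subseteq D$, the monomial $x^a/m_C$ has weakly decreasing exponents, so it is the leading monomial of a product $f$ of elementary symmetric polynomials. Then
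$$f\,m_C=\sum_{g\in W_{S\setminus C}/W_{S\setminus D}}g\,x^a+\text{lower terms},$$
where the sorted exponent vectors of the lower terms are strictly dominated by $a$.

By equivariance, $f\,\iota(\phi)$ equals the lift of $\phi$ up to lower terms, for every $\phi\in R_C$. Induction on the dominance order shows that $\Lambda\otimes\mathcal R\to\mathcal P$ is surjective. Theorem 6.5 with $r=1$ gives $\dim\mathcal R=n!$, which is the rank of $\mathcal P$ over $\Lambda$. The map is therefore also injective.

The group fixes $\Lambda$, so
$$(U\otimes\mathcal P^{\otimes d})^{A_n}\cong\Lambda^{\otimes d}\otimes\bigoplus_{D_1,\dots,D_d}(U\otimes R_{D_1}\otimes\dots\otimes R_{D_d})^{A_n}.$$
Applying Theorem 6.9 to each summand completes the proof. ∎

## 8. Related Work

Bloss (2005) studied the centraliser of $A_n$ on tensor powers of $\mathbb R^n$. Comes (2020) introduced jellyfish to describe all of the corresponding Hom-spaces, and Pearce-Crump (2023) turned this description into a basis for network layers. That basis, like the one of Maron et al. (2019) for $S_n$ and the one of Pearce-Crump (2025) for symmetric tensors, consists of orbit sums. For tensor powers of the mean-zero subspace of $\mathbb R^n$, Daugherty & Orellana (2014) gave a diagram basis for $S_n$ when $n$ is large, and Benkart et al. (2017) found dimension formulae for $S_n$ and $A_n$. General layers can be treated by solving the equivariance equations numerically (Finzi et al., 2021).

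Descent representations are due to Solomon (1968), and the vectors $c(I,K)$ are fundamental cycles of the kind used by Björner (1984). Counting invariants by factorisations goes back to Solomon (1976), Garsia & Gessel (1979) and Gessel (1984). Garsia & Stanton (1984) and Reiner (1992) obtained bases for two factors from shellings, and Reiner also gave enumerative results for more factors and for alternating subgroups. Caselli (2011) treats scalar $S_n$–invariant polynomials in any number of sets of variables, using orbit sums of monomials indexed by factorisations. Our construction does not use these orbit sums. To our knowledge, no basis in the generality of Theorem 6.9 has been given before.

The Hecke algebra tools are classical. Lemma 6.2 is the usual intertwiner calculation, and the elements $Y_w(z)$ form the Yang–Baxter bases studied by Lascoux et al. (1997). The kernels in Section 6.2, and the vector in Lemma 6.3, are adapted from the duality construction of Kato (1993). What we add is to iterate this construction over all of the tensor factors and to extract the invariants through Theorem 6.7.

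## 9. Conclusion

We have found an explicit basis for the linear layers that are equivariant to the alternating subgroup of a finite reflection group, for tensor products of descent representations and one arbitrary representation. Set partitions become factorisations of the identity, and jellyfish become factorisations of the longest element. The same construction gives free generators for the polynomial $A_n$–equivariant maps on point clouds.

## A. The Weight Matrix for an $A_3$–Equivariant Layer on Mean-Zero Signals

Let $R\subseteq\mathbb R^3$ be the mean-zero subspace. We compute a basis of $\operatorname{Hom}_{A_3}(R^{\otimes2},R)$.

Here $I=\{s_2\}$, $K=\{s_1\}$, $c=e_1-e_2$ and $\rho=(1,0,-1)$. The set $\mathcal D(I,K)$ is $\{s_1,\gamma\}$, where $\gamma=s_2s_1$. The only factorisation of $1$ into three of these elements is $(\gamma,\gamma,\gamma)$, and the only such factorisation of $\omega$ is $(\gamma,\gamma,s_1)$.

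Put $q_j=\frac32e_j-\frac12(e_1+e_2+e_3)$. For the first factorisation, (10) gives
$$\begin{aligned}
v_3&=(s_2-\tfrac12)s_1c=q_3,\\
v_2&=(s_2+1)s_1(c\otimes v_3)=(e_2-e_1)\otimes q_3+(e_3-e_1)\otimes q_2,\\
v_1&=(s_2+1)s_1(c\otimes v_2).
\end{aligned}$$
For the second, it gives
$$\begin{aligned}
v_3&=s_1c=-c,\\
v_2&=(s_2-1)s_1(c\otimes v_3)=(e_1-e_2)^{\otimes2}-(e_1-e_3)^{\otimes2},\\
v_1&=(s_2-1)s_1(c\otimes v_2).
\end{aligned}$$
After summing over $S_3$, the entry in row $i$ and column $(j,j')$ depends only on $i+j+j'$ modulo $3$:

| $i+j+j' \bmod 3$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $B^+$ | $6$ | $-3$ | $-3$ |
| $B^-$ | $0$ | $-6$ | $6$ |

The weight matrix is $\lambda^+B^++\lambda^-B^-$.

Two simpler constructions already fail for this representation. First, replacing each $Y_w(z)$ in (10) by $w$ turns $v(\gamma,\gamma,\gamma)$ into
$$(e_3-e_1)\otimes(e_2-e_3)\otimes(e_1-e_2).$$
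This tensor is orthogonal to $B^+$, so its sum over $S_3$ is zero.

Second, with four factors, the three factorisations of $1$ correspond under Proposition 5.1 to the set partitions $\{1,3\mid2,4\}$, $\{1,3\mid2\mid4\}$ and $\{1\mid2,4\mid3\}$. On mean-zero vectors $a,b,a',b'$, the orbit sums of the last two restrict to the same multilinear form,
$$2\sum_i a_ib_ia'_ib'_i-\langle a,a'\rangle\langle b,b'\rangle .$$
These three orbit sums therefore do not give a basis.

## B. Limitations and Feasibility

Our basis is generally neither orthogonal nor as sparse as a basis of orbit sums. When every factor is a permutation representation, orbit sums remain the more convenient choice.

Only one tensor factor is arbitrary. Several arbitrary factors can be merged into $U$, but its adapted basis must then be found by linear algebra, as in Lemma 6.8. A combinatorial index set for three arbitrary irreducible representations of $S_n$ would give a positive rule for the Kronecker coefficients, and we do not obtain one.

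## C. Equivariance to Local Symmetries

Let $G$ be any subgroup of $W$ that contains the commutator subgroup, and let $X=R_1\otimes\dots\otimes R_r$. Since $W$ is generated by involutions, $W/G$ is an elementary abelian $2$-group. Hence $X^G$ is the direct sum of the $\chi$-eigenspaces of $W$ in $X$, over the characters $\chi:W\to\{\pm1\}$ that are trivial on $G$.

Put $J(\chi)=\{s\in S:\chi(s)=1\}$. Applying Theorems 6.5 and 6.7 with $U=\chi$ shows that the vectors
$$\sum_{g\in W}\chi(g)\,g\,v(\mathbf w),\qquad w_1\cdots w_r=\omega_{J(\chi)}\,\omega,$$
form a basis of $X^G$ as $\chi$ and $\mathbf w$ vary.

In particular, take $W=S_{n_1}\times\dots\times S_{n_p}$ and $G=A_{n_1}\times\dots\times A_{n_p}$. The basis is then indexed by the sequences of shuffles of $p$ decks after which every deck is either restored or reversed.
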